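# A Short Proof of the AppORS Guarantee for Optimal Region Search with Monotone Submodular Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal region search with submodular maximization (ORS-SM) asks for a connected subgraph of total edge cost at most $\Delta$ whose nodes maximize a submodular function. Chen et al. introduced this problem and the algorithm AppORS, with approximation ratio $1/O(\sqrt{\Delta/b_{min}})$, where $b_{min}$ is the least edge cost. We give a short, self-contained proof of this guarantee. For nonnegative monotone submodular objectives and $0<b_{min}\le\Delta$, we obtain the explicit ratio $1/(2\sqrt{\Delta/b_{min}}+3)$. One ceiling in the published algorithm must be replaced by a floor, since otherwise the output can exceed the budget. The proof consists of one averaging argument and one induction. It needs no decomposition into pieces of bounded size, no Euler tour, and no $(1-1/e)$ analysis of the greedy algorithm.

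## 1 Introduction

Many location-based applications look for a connected part of a road network that is valuable and inexpensive to traverse. When value has diminishing returns, as the number of distinct shop types does, this task is the ORS-SM problem of Chen et al. [2020]. Their algorithm AppORS runs the greedy algorithm in a small ball around each node and connects the best set found. Their main result (Theorem 2 there) states that AppORS is a $1/O(\sqrt{\Delta/b_{min}})$-approximation algorithm.

The proofs we know for algorithms of this kind have two parts. They first cover an optimal tree by pieces that have both small radius and few nodes. They then apply the $(1-1/e)$ theorem of Nemhauser et al. [1978] to each piece. The theorem compares the greedy set with sets of the same size, and this is why the pieces must have few nodes.

We observe that the size requirement can be dropped. After $k$ greedy steps in a ball, every node left in the ball has marginal value at most $1/k$ of the value collected. This bounds the value of *every* subset of the ball that contains its center, whatever its size. Only the radius of a piece remains to be controlled, and for that it is enough to remove whole pendant subtrees.

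A star with many short edges illustrates the difference. A decomposition into small pieces must distribute the leaves among groups and count the groups. Our argument treats the entire star in one step.

The paper makes three contributions, all for nonnegative monotone submodular objectives. First, we prove the guarantee of AppORS from the definitions, with an explicit constant, when $0<b_{min}\le\Delta$. Second, we show that the published rounding of one parameter can violate the budget, and we correct it. Third, we derive from the same inequality the guarantee of the improved algorithm IAppORS and a bound that does not involve $b_{min}$.

## 2 Related Work

Region search over connected subgraphs was studied by Cao et al. [2014] for additive objectives. The method of running greedy in a ball around each node is due to Kuo et al. [2015], who considered submodular objectives with costs on nodes. Chen et al. [2020] adapted it to costs on edges. Their analysis passes to a line graph, invokes the tree decomposition of Kuo et al., and treats expensive single edges separately.

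Later work improved the constants for unit costs [Xu et al., 2022; Li et al., 2024] and treated directed graphs [D'Angelo et al., 2022]. The shortest analysis of AppORS that we can assemble from the literature uses a standard device: double the edges of the optimal tree and cut an Euler tour into short stretches. This device appears in [Li et al., 2024] and, with edge costs, in [Hajiaghayi and Yun, 2026]. One then bounds the number of nodes in each stretch and applies the rooted form of the $(1-1/e)$ theorem. Our proof omits the tour, the size bound on the pieces, and that theorem.

Both of our ingredients are classical. Inequality (1) below comes from [Nemhauser et al., 1978]. Applying it to the final greedy set is the idea behind the online bound of Leskovec et al. [2007], and comparing a leftover gain with the average greedy gain is folklore. Removing a lowest heavy subtree is a familiar argument in distance domination of trees, a subject going back to Meir and Moon [1975]. It is also the first phase of the decomposition in [D'Angelo et al., 2022, Lemma 4.3], whose second phase splits the removed subtrees into small groups. What we add is the observation that combining the two ingredients makes any further splitting unnecessary.

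More elaborate algorithms achieve better ratios for connected submodular maximization with unit costs [Cervenjak et al., 2026] and for submodular orienteering [Belgi and Nutov, 2026]. Those results do not analyze AppORS, and we do not claim a new best ratio for the problem.

## 3 Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with positive edge costs, and let $dis(u,v)$ be its shortest-path distance. Let $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ be given by a value oracle, and write $f(u\mid S)=f(S\cup\{u\})-f(S)$. We assume that $f$ is monotone and submodular:
$$f(u\mid S)\ \ge\ f(u\mid S')\ \ge\ 0\qquad\text{for all } S\subseteq S'\subseteq \mathcal V,\ u\in\mathcal V.$$
Nonnegativity and monotonicity are also used in [Chen et al., 2020], through the theorem of Nemhauser et al., and hold in both applications considered there.

**Definition 1. Region.** *A region $R$ is a connected subgraph of $\mathcal G$, with node set $R.\mathcal V$ and edge set $R.\mathcal E$. Its budget value $BS(R)$ is the total cost of its edges, and its objective value is $OS(R)=f(R.\mathcal V)$.*

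**Definition 2. ORS-SM.** *Given a budget $\Delta$, call a region $R$ feasible if $BS(R)\le\Delta$. The task is to find a feasible region of maximum objective value.*

Passing to a spanning tree preserves the objective value and does not increase the cost, so we fix an optimal region $R_{opt}$ that is a tree. If $\Delta<b_{min}$, the best single node is optimal. We therefore assume $\Delta\ge b_{min}$.

We use two immediate consequences of the assumptions on $f$:
$$f(X)\le f(S)+\sum_{u\in X\setminus S}f(u\mid S), \tag{1}$$
$$f(X\cup Y)\le f(X)+f(Y). \tag{2}$$
For (1), add the nodes of $X\setminus S$ to $S$ one at a time, and note that $f(X)\le f(X\cup S)$. For (2), adding the nodes of $Y\setminus X$ to $X$ gains no more than adding them to $X\cap Y$, which gains at most $f(Y)$.

## 4 Approximation Algorithm AppORS

We begin with the one property of the greedy algorithm that the analysis needs. Given a node set $B$, a node $v\in B$ and an integer $k\ge1$, the procedure $Greedy(v,B,k)$ starts from $\{v\}$. It then adds, $k$ times, an unchosen node of $B$ with the largest marginal value. It stops early if $B$ is exhausted.

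**Lemma 1.** *Let $S=Greedy(v,B,k)$. Every set $X$ with $v\in X\subseteq B$ satisfies*
$$f(X)\le\Big(1+\frac{|X|-1}{k}\Big)f(S).$$

*Proof.* Let $u\in B\setminus S$. Then all $k$ steps were performed, and $u$ was a candidate in each. By the greedy rule and submodularity, each step gained at least $f(u\mid S)$. The gains sum to at most $f(S)$, so $f(u\mid S)\le f(S)/k$. Now apply (1), using $|X\setminus S|\le|X|-1$. ■

Algorithm 1 states AppORS. In the notation of Chen et al., $K=k+1$ and $DisLim=D$. The only change is the floor in line 1, which we explain after Theorem 1.

> **Algorithm 1: AppORS**
>
> **Input:** $\mathcal G$, $f$, $\Delta$. **Output:** a region $R^*$.
>
> 1. Set $k\leftarrow\lfloor\sqrt{\Delta/b_{min}}\rfloor$ and $D\leftarrow\sqrt{\Delta\, b_{min}}$.
> 2. For each $v\in\mathcal V$, set $B_v\leftarrow\{u: dis(v,u)\le D\}$ and $S_v\leftarrow Greedy(v,B_v,k)$.
> 3. Choose $v^*$ maximizing $f(S_{v^*})$.
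> 4. Build a tree $T^*$ of cost at most $\Delta$ that contains $S_{v^*}$.
> 5. Return the better of $T^*$ and the best feasible single edge, if there is one.

Write $A=f(S_{v^*})=\max_v f(S_v)$. The next two lemmas hold for any integer $k\ge1$ and any real $D>0$ in place of the values in line 1.

**Lemma 2.** *If $kD\le\Delta$, then line 4 can be carried out with shortest paths from $v^*$. For any tree $T^*$ as in line 4, the output is feasible and $OS(R^*)\ge A$.*

*Proof.* The set $S_{v^*}$ has at most $k$ nodes besides $v^*$, each within distance $D$ of $v^*$. Shortest paths to them form a connected subgraph of cost at most $kD\le\Delta$, and any spanning tree of it serves as $T^*$. Both candidates in line 5 are feasible, and monotonicity gives $OS(R^*)\ge OS(T^*)\ge A$. ■

**Lemma 3.** *Every tree $T$ in $\mathcal G$ satisfies*
$$OS(T)\le\Big(1+\frac{BS(T)}{D}+\frac{|T.\mathcal E|}{k}\Big)A.$$

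*Proof.* We use induction on the number of nodes. Root $T$ anywhere, and let $T_v$ be the subtree formed by $v$ and its descendants. Call $v$ *heavy* if it is the root, or if $T_v$ together with the edge to the parent of $v$ costs more than $D$. Choose a heavy node $v$ with no heavy child.

Since no child of $v$ is heavy, every downward path from $v$ costs at most $D$. Thus $T_v.\mathcal V\subseteq B_v$, and Lemma 1 gives
$$OS(T_v)\le\Big(1+\frac{|T_v.\mathcal E|}{k}\Big)A.$$
If $v$ is the root, we are done. Otherwise, deleting $T_v$ and the edge above it leaves a tree $U$ with $BS(U)<BS(T)-D$. The induction hypothesis for $U$ then gives
$$OS(U)\le\Big(\frac{BS(T)}{D}+\frac{|U.\mathcal E|}{k}\Big)A.$$
Add the two bounds, using (2) and $|T_v.\mathcal E|+|U.\mathcal E|\le|T.\mathcal E|$. ■

**Theorem 1.** *Let $f$ be nonnegative, monotone and submodular, and let $0<b_{min}\le\Delta$. Algorithm 1 returns a feasible region $R^*$ with*
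$$OS(R_{opt})\le\big(2\sqrt{\Delta/b_{min}}+3\big)\,OS(R^*).$$
*In particular, it is a $1/O(\sqrt{\Delta/b_{min}})$-approximation algorithm for ORS-SM.*

*Proof.* Put $r=\sqrt{\Delta/b_{min}}\ge1$, so that $k=\lfloor r\rfloor$ and $D=\Delta/r$. Since $kD\le\Delta$, Lemma 2 shows that $R^*$ is feasible and $OS(R^*)\ge A$. The tree $R_{opt}$ has at most $r^2<(k+1)^2$ edges, hence at most $k(k+2)$. By Lemma 3,
$$OS(R_{opt})\le(1+r+k+2)A\le(2r+3)\,OS(R^*).\qquad■$$

With shortest paths in line 4, the algorithm runs in polynomial time: it makes $O(|\mathcal V|^3)$ evaluations of $f$ and one all-pairs shortest-path computation. The proof does not rely on the single edge in line 5.

**The rounding in line 1.** The published algorithm takes $k=\lceil r\rceil$, and its feasibility proof uses $kD=\Delta$. This equality holds only when $r$ is an integer, in which case the two versions coincide.

Otherwise the budget can be violated. Take a path on three nodes with edge costs $4$ and $6$, and let $\Delta=9$ and $f(X)=|X|$. Then $D=6$ and $\lceil r\rceil=2$. The selected set consists of all three nodes, and connecting them costs $10$.

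The rounding matters only for feasibility. Lemma 3 also gives $OS(R_{opt})\le(2r+3)A$ for the published parameters, because its coefficient decreases as $k$ grows. One may instead keep $k=\lceil r\rceil$ and set $D=\Delta/k$. Lemmas 2 and 3 then give a feasible region with factor $1+k+r^2/k\le2r+2$.

## 5 Improved AppORS

### 5.1 Additional Candidate Sets

The algorithm IAppORS of Chen et al. supplements each $S_v$ with a second node set, found heuristically and certified to lie in a tree of cost at most $\Delta$. It selects the best of all these sets, connects it within the budget, and finishes as in line 5. Their Theorem 3 follows at once.

**Theorem 2.** *Under the assumptions of Theorem 1, IAppORS with the parameters of Algorithm 1 returns a feasible region of value at least $OS(R_{opt})/(2\sqrt{\Delta/b_{min}}+3)$.*

*Proof.* Every candidate set can be connected within the budget, by Lemma 2 or by its certificate. The candidates include $S_{v^*}$, so the output has value at least $A$. The proof of Theorem 1 shows that $OS(R_{opt})\le(2\sqrt{\Delta/b_{min}}+3)A$. ■

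### 5.2 Removing the Dependence on $b_{min}$

One very cheap edge can make the bound of Theorem 1 weak. Lemmas 2 and 3 do not involve $b_{min}$, so trying several parameter values avoids this.

**Theorem 3.** *Let $f$ be nonnegative, monotone and submodular, let the edge costs be nonnegative, and let $\Delta>0$. Run lines 2–5 of Algorithm 1 for each $k=1,\dots,|\mathcal V|$ with $D=\Delta/k$. The best region obtained is feasible and has value at least $OS(R_{opt})/(2\sqrt h+2)$, where $h=|R_{opt}.\mathcal E|\le|\mathcal V|-1$.*

*Proof.* The proofs of Lemmas 2 and 3 allow edges of cost zero. Every run is feasible because $kD=\Delta$. For $k=\max\{1,\lceil\sqrt h\,\rceil\}$, the coefficient in Lemma 3 applied to $R_{opt}$ is at most $1+k+h/k\le2\sqrt h+2$. ■

## 6 Conclusion

For nonnegative monotone submodular objectives, and with one rounding corrected, the guarantee of AppORS follows from two elementary facts. A node left over by the greedy algorithm is worth no more than the average greedy step, and a lowest heavy subtree fits in a single ball. Together they bound the value of any tree in terms of its cost and its number of edges, which gives the guarantees of both AppORS and IAppORS.

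## References

[Belgi and Nutov, 2026] Amir Belgi and Zeev Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

[Cao et al., 2014] Xin Cao, Gao Cong, Christian S. Jensen, and Man Lung Yiu. Retrieving regions of interest for user exploration. *Proceedings of the VLDB Endowment*, 7(9):733–744, 2014.

[Cervenjak et al., 2026] Philip Cervenjak, Junhao Gan, Naonori Kakimura, Seeun William Umboh, and Anthony Wirth. A radius-sensitive approximation algorithm for connected submodular maximization. In *AAMAS*, 2026. arXiv:2605.30053.

[Chen et al., 2020] Xuefeng Chen, Xin Cao, Yifeng Zeng, Yixiang Fang, and Bin Yao. Optimal region search with submodular maximization. In *IJCAI*, pages 1216–1222, 2020.

[D'Angelo et al., 2022] Gianlorenzo D'Angelo, Esmaeil Delfaraz, and Hugo Gilbert. Budgeted out-tree maximization with submodular prizes. In *ISAAC*, 2022. Lemma numbering follows arXiv:2204.12162.

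[Hajiaghayi and Yun, 2026] MohammadTaghi Hajiaghayi and Changki Yun. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.

[Kuo et al., 2015] Tung-Wei Kuo, Kate Ching-Ju Lin, and Ming-Jer Tsai. Maximizing submodular set function with connectivity constraint: Theory and application to networks. *IEEE/ACM Transactions on Networking*, 23(2):533–546, 2015.

[Leskovec et al., 2007] Jure Leskovec, Andreas Krause, Carlos Guestrin, Christos Faloutsos, Jeanne VanBriesen, and Natalie Glance. Cost-effective outbreak detection in networks. In *SIGKDD*, pages 420–429, 2007.

[Li et al., 2024] Shuyue Li, Jing Li, Chaocan Xiang, Wenzheng Xu, Jian Peng, Ziming Wang, Weifa Liang, Xinwei Yao, Xiaohua Jia, and Sajal K. Das. Maximizing network throughput in heterogeneous UAV networks. *IEEE/ACM Transactions on Networking*, 32(3), 2024.

[Meir and Moon, 1975] A. Meir and J. W. Moon. Relations between packing and covering numbers of a tree. *Pacific Journal of Mathematics*, 61(1):225–233, 1975.

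[Nemhauser et al., 1978] George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14(1):265–294, 1978.

[Xu et al., 2022] Wenzheng Xu, Yueying Sun, Rui Zou, Weifa Liang, Qiufen Xia, Feng Shan, Tian Wang, Xiaohua Jia, and Zheng Li. Throughput maximization of UAV networks. *IEEE/ACM Transactions on Networking*, 30(2), 2022.
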